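# Sharp Limits on the Orthogonal–Unitary Crossover of Conductance Peaks for Hilbert–Schmidt Perturbations of the GOE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The large-$N$ distribution of the phase rigidity $\rho$ of an eigenvector is obtained in closed form for a GOE matrix plus any deterministic Hermitian perturbation whose Hilbert–Schmidt norm stays bounded and whose imaginary part stays away from zero in that norm. It depends on a whole sequence of nonreciprocity eigenvalues, and it fixes the width and conductance peak distributions for randomly oriented real channels. Two sharp bounds follow for this class. An imaginary part of rank at most $2m$ leaves $\langle\rho^2\rangle\ge 1/(m+1)$. At the band center and at a given transition parameter, no perturbation gives a larger mean peak height than the Gaussian crossover ensemble.

PACS numbers: 73.23.Hk, 05.45.Mt, 02.10.Yn

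A Coulomb blockade peak of a chaotic quantum dot samples one wavefunction at the contacts. Its height is therefore sensitive to whether that wavefunction is real or complex [1,2]. The passage between the two cases is usually modeled by adding a Gaussian imaginary antisymmetric matrix to the Gaussian orthogonal ensemble (GOE) [3]. For this model Alhassid, Hormuzdiar and Whelan [4] reduced all width and peak distributions to the distribution of one invariant of the eigenvector, which is governed by one transition parameter $\lambda$. A Gaussian perturbation is weak in every direction of Hilbert space. Time-reversal symmetry can also be broken locally, for example by a ferrite in a microwave cavity [5]. This raises the question of how far a perturbation of given size, or of given rank, can drive the crossover.

In this letter we answer the question for the GOE with a perturbation of bounded Hilbert–Schmidt norm and $\lambda$ of order one. We find the limiting distribution of the invariant for every such perturbation, prove a sharp bound in terms of the rank, and show that at the band center the distribution of Ref. [4] is extremal at given $\lambda$.

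The Gaussian case was solved in Refs. [4,6–8]. Its mean peak height was found in Ref. [9], and correlations between its eigenvectors in Ref. [10]. Finite-rank perturbations have been studied within one symmetry class [11,12], and in non-Hermitian problems [13], where products over channels like ours appear. To our knowledge the crossover of eigenvectors has not been determined for a general perturbation. We start from the eigenpair counting formula of Sommers and Iida [6], recently developed as a Kac–Rice method in Ref. [14].

For an isolated resonance at low temperature, the peak height is proportional to [15]

$$g=\frac{2}{\langle\Gamma^l+\Gamma^r\rangle}\,\frac{\Gamma^l\Gamma^r}{\Gamma^l+\Gamma^r}.\tag{1}$$

The width $\Gamma^{l(r)}$ is the sum of $N|\phi^T\psi|^2$ over the real channel vectors $\phi$ of the left (right) lead. Here $\psi$ is a unit eigenvector of the $N\times N$ matrix

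$$H=S+V,\qquad V=B+iA.\tag{2}$$

$S$ is a GOE matrix with $\langle S_{ij}^2\rangle=(1+\delta_{ij})/N$. The real matrices $B=B^T$ and $A=-A^T$ are deterministic and may depend on $N$. Throughout we assume that, for some constant $C$,

$$\operatorname{tr}V^2\le C,\qquad|\operatorname{tr}V|\le C,\qquad\pi^2\lambda^2\equiv\operatorname{tr}A^TA\ge1/C.\tag{3}$$

For Gaussian $A$ and large $N$, this $\lambda$ is the parameter of Ref. [4]. The second condition can always be met by shifting the energy by $O(N^{-1/2})$. A bar denotes complex conjugation, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

A choice of phase brings $\psi$ to its principal frame [4,16], $\psi=\cos\theta\,e_1+i\sin\theta\,e_2$, with $e_1,e_2$ real and orthonormal and $0\le\theta\le\pi/4$. The invariant of Ref. [4] is $r=\tan\theta$. We use the equivalent quantities

$$\rho=|\psi^T\psi|=\cos2\theta,\qquad u=\frac{\rho^2}{1-\rho^2},\qquad y=\sqrt{1+u}=\frac1{\sin2\theta}.\tag{4}$$

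The phase rigidity $\rho$ equals 1 for orthogonal symmetry and tends to 0 for unitary symmetry. On integrating the $r$-distribution of Ref. [4], one finds that in the Gaussian ensemble at the band center the value $u$ is exceeded with probability

$$W_c(u)=e^{-cu}\Big[1+u-u\int_0^1e^{-c(1-t^2)}dt\Big],\qquad c=2\pi^2\lambda^2.\tag{5}$$

For general $V$ and $|E|<2$, put $\kappa=\sqrt{1-E^2/4}$ and define

$$X=\frac{V-E/2}{\kappa},\qquad U=(X-i)(X+i)^{-1},\qquad U_\pm=\tfrac12(U\pm U^T).\tag{6}$$

The unitary matrix $U$ plays the role of a scattering matrix for the perturbation. Every unitary matrix has the normal form [17]

$$U=\Omega^T\Big[\bigoplus_j\big(\sqrt{R_j}+\sqrt{T_j}\,J\big)\Big]\Omega,\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\tag{7}$$

with $\Omega$ unitary, $1\ge T_1\ge T_2\ge\dots\ge0$ and $R_j=1-T_j$. For odd $N$ there is an additional $1\times1$ block equal to 1. The $T_j$ are the doubly degenerate eigenvalues of $U_-^\dagger U_-$, and we call them nonreciprocity eigenvalues. With $z=t^2-1$, let

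$$f(x)=\prod_j(1+T_jx),\qquad I_j=\int_0^1\frac{t^2f(z)}{1+T_jz}\,dt,$$

$$W(u)=\frac1{f(u)}\Big[1+2u\sum_j\frac{T_j(1-T_j)}{1+T_ju}\,I_j\Big].\tag{8}$$

Finally, let $P_N(E,u)$ be the mean density in $(E,u)$ of the simple eigenvalues with $0<u<\infty$, divided by $N$. Our first result is the following.

**(I)** *Under the conditions (3), $-W'$ is a probability density on $(0,\infty)$ for each $|E|<2$, and*

$$\lim_{N\to\infty}\int_{-2}^2dE\int_0^\infty du\,\Big|P_N(E,u)+\frac\kappa\pi W'(u)\Big|=0.\tag{9}$$

Since $\kappa/\pi$ is the semicircle density, $W$ replaces (5) at energy $E$. Statements below about a given energy refer to this law. By (9), their averages over any fixed energy window hold for $H$ as $N\to\infty$.

To prove (I) we fix $E$ and $u$ and bound $P_N$ from below. The lower bound will have total mass one, so no upper bound is needed.

We first count eigenpairs. Linearizing $H\psi=E\psi$, with $\delta\psi\perp\psi$, gives

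$$\delta S\,\psi=\delta E\,\psi-(H-E)\,\delta\psi.$$

Both sides lie in $\mathbb R\psi\oplus\psi^\perp$, of real dimension $2N-1$. As a map of $(\delta E,\delta\psi)$, the right side has Jacobian $\mathcal D^2$, where $\mathcal D$ is the determinant of $H-E$ on $\psi^\perp$. In a real orthonormal basis starting with $e_1,e_2$, the left side involves only the $2N-1$ independent entries in the first two columns of $\delta S$. Its Jacobian is $(\cos\theta\sin\theta)^{N-1}=(2y)^{1-N}$. By the area formula, the mean number of simple eigenpairs in $dE\,d\psi$ is therefore $(2y)^{N-1}$ times the probability density of these two columns, times the conditional mean of $\mathcal D^2$.

Here $d\psi$ is the volume element of projective space, of total volume $\pi^{N-1}/(N-1)!$. The Gram matrix of the real and imaginary parts of a complex Gaussian vector has a Wishart density, proportional to $\det^{(N-3)/2}$ at fixed trace. Hence a uniform unit vector in $\mathbb C^N$ satisfies

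$$\operatorname{Prob}(u>x)=(1+x)^{-(N-1)/2},\tag{10}$$

and its frame $e=(e_1,e_2)$ is uniform and independent of $u$.

The two columns are $Se_i=Ee_i-v_i$, where $v_1=Be_1-rAe_2$ and $v_2=Be_2+r^{-1}Ae_1$. Their density is

$$\frac12\Big(\frac N{2\pi}\Big)^{N-1/2}\exp\Big[-\frac{NE^2}2+Q(e)+\frac N4\sum_{i,k}(e_i\cdot v_k)^2\Big],\qquad Q(e)=\frac N2\sum_i\big(E\,e_i\cdot v_i-|v_i|^2\big).$$

We drop the last, nonnegative, term of the exponent and use Stirling's formula to obtain

$$P_N(E,u)\ge\frac{1+o(1)}{8\pi y^2}\,e^{N-NE^2/2}\,\big\langle e^{Q(e)}\mathcal D^2\big\rangle_{e,S'}.\tag{11}$$

A prime on a matrix or vector denotes projection onto $\{e_1,e_2\}^\perp$. Thus $S'$ is a GOE matrix of size $n=N-2$, with the same variances as $S$.

The remaining direction of $\psi^\perp$ is the unit vector $y(\bar\psi-\rho\psi)$. Since $(H-E)\bar\psi=2iA\bar\psi$, we have

$$\mathcal D=\det\begin{pmatrix}d&w'^\dagger\\w'&S'+V'-E\end{pmatrix},\qquad w=2iyA\bar\psi,\qquad d=2iy^2\psi^TA\bar\psi.\tag{12}$$

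We next need the mean square of a determinant. Put $s=\sqrt{1-t^2}$. For Hermitian $K$ define $\Phi(K)=\int_0^1t^2D_K(t)\,dt$, where

$$\begin{aligned}D_K(t)&=\det\begin{pmatrix}K-E/2+i\kappa t&i\kappa s\\i\kappa s&\bar K-E/2-i\kappa t\end{pmatrix}\\&=\det\big[1+\bar KK-\tfrac E2(K+\bar K)-i\kappa t(K-\bar K)\big].\end{aligned}\tag{13}$$

Transposition shows that $D_K$ is even in $t$. We claim that, uniformly for bounded $\|K\|_2+|\operatorname{tr}K|$,

$$\big\langle\det(S'+K-E)^2\big\rangle=4N^2\kappa^3e^{NE^2/2-N}\,[\Phi(K)+o(1)].\tag{14}$$

The covariance of $S'$ is the sum of the covariances of a GUE matrix $S_1$ and of a real matrix $S_2$ with independent Gaussian entries, both with entries of variance $1/N$. By Wick's theorem we may replace $S'$ by $S_1+S_2$ in the average of a polynomial. For arbitrary matrices $Z,Z_1,Z_2$,

$$\langle\det(Z+S_1)^2\rangle=\langle\det(Z+i\mu_1)\det(Z+i\mu_2)\rangle,$$

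$$\langle\det(Z_1+S_2)\det(Z_2+S_2)\rangle=\int_0^\infty Ne^{-N\sigma}\det(Z_2^TZ_1+\sigma)\,d\sigma.$$

The first identity is the GUE duality [18], in which $\mu_1,\mu_2$ have density $(N^2/4\pi)(\mu_1-\mu_2)^2e^{-N(\mu_1^2+\mu_2^2)/2}$. The second follows from the Cauchy–Binet formula, because distinct minors of $S_2$ are orthogonal and those of order $k$ have mean square $k!/N^k$.

We apply the two identities in turn, shift the contour of $(\mu_1+\mu_2)/2$, and substitute

$$\mu_{1,2}=p-iE/2\pm th,\qquad\sigma=(1-t^2)h^2,\qquad x_\pm=p\pm h.$$

The left side of (14) becomes

$$\frac{2N^3}\pi e^{NE^2/4}\int_{-1}^1t^2dt\int_{x_+>x_-}h^4\,e^{-\frac N2\sum_\pm(x_\pm^2-iEx_\pm)}\det(\zeta+Z)\,dx_+dx_-,\tag{15}$$

where $\zeta=\prod_\pm(E/2-ix_\pm)$ and $Z=\bar KK-(E/2-ip)(K+\bar K)-ith(K-\bar K)$.

The inequality between arithmetic and geometric means gives

$$|\det(\zeta+Z)|^2\le\Big[|\zeta|^2+\frac{2|\zeta\operatorname{tr}Z|+\|Z\|_2^2}n\Big]^n.\tag{16}$$

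In particular $\det(1+Z)$ is bounded, independently of $n$, on bounded sets for the norm $\|Z\|_2+|\operatorname{tr}Z|$. By Cauchy's estimate it is uniformly Lipschitz on such sets. The same holds for $\Phi$.

The function $|E/2-ix|e^{-x^2/2}$ has nondegenerate global maxima at $x=\pm\kappa$. By (16), all of (15) except the neighborhoods of the points with $|x_\pm|=\kappa$ is exponentially small in comparison. In those neighborhoods $\det(\zeta+Z)=\zeta^n\det(1+Z/\zeta)$, and Laplace's method applies uniformly. The points with $x_+=x_-$ are suppressed by a factor $O(N^{-2})$ because of $h^4$.

At $x_\pm=\pm\kappa$ we have $\zeta=1$, $h=\kappa$ and $\det(1+Z)=D_K(t)$. The exponent $(x^2-iEx)/2-\ln(E/2-ix)$ is stationary at $\pm\kappa$. Its two second derivatives are complex conjugates, of modulus $2\kappa$ and positive real part. The Gaussian integrals therefore give $\pi e^{-N\kappa^2}/(N\kappa)$, which proves (14).

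To apply this to (12), put $\delta=Nd$ and $\omega=\sqrt Nw$, and suppose that $\delta$, $|\omega|$ and $\sqrt N|Ve_i|$ are bounded. A Schur complement leads to $K=V'-\omega'\omega'^\dagger/\delta$. Padding with zeros does not change $\Phi$. The padded $V'$ differs from $V$ by a matrix of rank at most four and norm $O(N^{-1/2})$, and $|\omega-\omega'|=O(N^{-1/2})$. Hence

$$\langle\mathcal D^2\rangle_{S'}=4\kappa^3e^{NE^2/2-N}[\mathcal F+o(1)],\qquad\mathcal F=\delta^2\,\Phi(V-\omega\omega^\dagger/\delta).\tag{17}$$

Small $\delta$ causes no difficulty. With the other arguments fixed, $\langle\mathcal D^2\rangle$ and $\mathcal F$ are quadratic polynomials in $\delta$, by (12) and the first line of (13). Agreement at $\delta=1,2,3$ thus implies agreement on bounded intervals. The same interpolation shows that $\mathcal F$ is bounded and Lipschitz on bounded sets of $(\delta,\omega)$, uniformly in $N$. By homogeneity, $|\mathcal F|\le\text{const}\,(|\delta|+|\omega|^2)^2$.

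We now replace the frame by Gaussian vectors. Write $e=\xi(\xi^T\xi)^{-1/2}$, where the $N\times2$ matrix $\xi$ has independent centered Gaussian entries of variance $1/N$. Let $\langle\cdot\rangle_*$ be the average with the additional weight $e^{Q(\xi)}/\mathcal Z$, where $\mathcal Z=\langle e^{Q(\xi)}\rangle$. This is again a centered Gaussian law, with density proportional to

$$\exp\Big[-\frac N2\sum_i\big(\kappa^2|\xi_i|^2+|v_i(\xi)-E\xi_i/2|^2\big)\Big].\tag{18}$$

Its covariance, multiplied by $N$, is at most $\kappa^{-2}$ and differs from the identity by a matrix of bounded Hilbert–Schmidt norm. Consequently $\xi^T\xi\to1$ in probability. Moreover, every moment of $N\xi_i^TZ\xi_k$ is bounded whenever $\|Z\|_2+|\operatorname{tr}Z|$ is bounded.

The quantities $Q$, $\delta$, $|\omega|^2$ and $N|Ve_i|^2$ are combinations of such quadratic forms. They are therefore bounded in probability, and $Q$, $\delta$, $\omega$ change by $o(1)$ in probability when $e$ is replaced by $\xi$. It follows that the nonnegative variable $e^{Q(e)-Q(\xi)}\langle\mathcal D^2\rangle_{S'}$, divided by the prefactor in (17), equals $\mathcal F(\xi)+o(1)$ in probability. Since $\mathcal F(\xi)$ is uniformly integrable, its mean is at least $\langle\mathcal F\rangle_*-o(1)$. The constant $\mathcal Z$ is bounded, as (21) below shows. Thus

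$$P_N(E,u)\ge\frac{\kappa^3}{2\pi y^2}\,\mathcal Z\,\langle\mathcal F\rangle_*-o(1).\tag{19}$$

From here on $\psi=\cos\theta\,\xi_1+i\sin\theta\,\xi_2$, with $\theta$ fixed.

The right side of (19) can be evaluated exactly. Put $F=X+i$, $Y=X-\bar X=2iA/\kappa$ and $G=1+\bar XX-itY$. From $F^TUF=(\bar X+i)(X-i)$ and its transpose we get

$$1+\bar XX=F^TU_+F,\qquad iY=F^TU_-F,\qquad G=F^T(U_+-tU_-)F.\tag{20}$$

In terms of $b=\kappa\sqrt N\,F\psi$, the weight (18) is $\exp[-y^2(|b|^2-\rho\operatorname{Re}b^TU_+b)]$. Using (7) and $(\det F)^2\det U=|\det F|^2$, we find

$$\mathcal Z=\frac1{|\det\kappa F|^2f(u)},\qquad D_V(t)=|\det\kappa F|^2f(z).\tag{21}$$

The factor $|\det\kappa F|^2=\det(1-EV+V^2)$ is bounded above and away from zero, by (3) and $1-EV+V^2\ge\kappa^2$.

For $t>0$ and $K=V$, the block matrix in (13) has the inverse

$$\frac1\kappa\begin{pmatrix}G^{-1}(\bar X-it)&-isG^{-1}\\-is\bar G^{-1}&\bar G^{-1}(X+it)\end{pmatrix}.$$

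Subtracting $\omega\omega^\dagger/\delta$ from $V$ is a rank-two change of the block matrix. The determinant lemma, together with $G-(\bar X-it)Y=F^T\bar F$, gives

$$\delta^2D_{V-\omega\omega^\dagger/\delta}=N^2\kappa^2y^4D_V\Big[|\psi^TYG^{-1}F^T\bar F\bar\psi|^2+s^2|\psi^TYG^{-1}Y\psi|^2\Big].$$

By (20) this equals $\kappa^{-2}y^4D_V\Delta$, where

$$\Delta=\big|b^TU_-(U_+-tU_-)^{-1}\bar b\big|^2+s^2\big|b^TU_-(U_+-tU_-)^{-1}U_-b\big|^2.$$

Hence (19) reads

$$P_N(E,u)\ge\frac\kappa\pi\int_0^1t^2\,\frac{f(z)}{f(u)}\,\frac{y^2}2\langle\Delta\rangle_*\,dt-o(1).\tag{22}$$

Split $\Omega b$ into blocks $b_j=p_j+iq_j$ with $p_j,q_j\in\mathbb R^2$, and put $\alpha_j=1+T_jz$, $\beta_j=1+T_ju$. Then

$$\Delta=\Big(\sum_j\frac{2\sqrt{R_jT_j}}{\alpha_j}\,p_j^TJq_j\Big)^2+t^2\Big(\sum_j\frac{T_j}{\alpha_j}|b_j|^2\Big)^2-z\Big|\sum_j\frac{T_j\sqrt{R_j}}{\alpha_j}\,b_j^Tb_j\Big|^2.$$

All components of the $p_j$ and $q_j$ are independent, with respective variances $(1\pm\rho\sqrt{R_j})/(2\beta_j)$. The variables $p_j^TJq_j$, $|b_j|^2$ and $b_j^Tb_j$ have means $0$, $2/\beta_j$ and $2\rho\sqrt{R_j}/\beta_j$. Their variances are $(1-\rho^2R_j)/(2\beta_j^2)$, $2(1+\rho^2R_j)/\beta_j^2$ and $4/\beta_j^2$. Therefore

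$$\frac{y^2}2\langle\Delta\rangle_*=\sum_{j,k}\frac{T_jT_k\,n_{jk}}{\alpha_j\beta_j\alpha_k\beta_k}+\sum_j\frac{T_j\,n_j}{\alpha_j^2\beta_j^2},$$

where

$$n_{jk}=2(1+u)t^2-2uzR_jR_k=u(R_j\alpha_k+R_k\alpha_j)+t^2(\beta_j+\beta_k),$$

$$n_j=R_j\beta_j+t^2T_j(1+u+uR_j)-2z(1+u)T_jR_j=3\alpha_j\beta_j-2t^2T_j\beta_j-2R_j\alpha_j.$$

The second form in each line follows by expanding with $t^2=1+z$. With $L=f'/f$, these forms give

$$\frac{y^2}2\langle\Delta\rangle_*=\sum_j\frac{T_j}{\alpha_j\beta_j}\Big\{2R_j\Big(uL(u)-\frac1{\beta_j}\Big)+\Big[3+2t^2L(z)-\frac{2t^2T_j}{\alpha_j}\Big]\Big\}.$$

The square bracket times $t^2f(z)/\alpha_j$ is the $t$-derivative of $t^3f(z)/\alpha_j$, so it integrates to 1. The integral in (22) is thus

$$\frac1{f(u)}\sum_j\frac{T_j}{\beta_j}\Big\{1+2R_jI_j\Big(uL(u)-\frac1{\beta_j}\Big)\Big\}=-W'(u).\tag{23}$$

It remains to use the normalization. Since $\Delta\ge0$, $I_j\le1/3$ and $uL(u)\le\ln f(u)$,

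$$0\le-W'(u)\le\sum_jT_j,\qquad W(0)=1,\qquad 0\le W(u)\le\frac{1+\ln f(u)}{f(u)}.$$

By (3) and (20), at fixed $E$ the sum $\sum_jT_j=\frac12\|U_-\|_2^2$ is bounded above and away from zero. Also $f(u)\ge1+u\sum_jT_j$. The functions $-W'$ are therefore probability densities, bounded and tight uniformly in $N$.

By (22), (23) and dominated convergence, first in $u$ and then in $E$, the positive part of $-(\kappa/\pi)W'-P_N$ tends to zero in $L^1$. The first function has mass one and $P_N$ has mass at most one, so the negative part tends to zero as well. This proves (I).

As a check, let $V=iA$, where $A$ has the doubly degenerate singular values $a_1\ge a_2\ge\dots$. For any $2\times2$ block $V_0$ with imaginary part $aJ$, Eq. (20) gives $T=(4-E^2)a^2/\det(1-EV_0+V_0^2)$. Hence

$$T_j=\frac{(4-E^2)\,a_j^2}{(1+a_j^2)^2-E^2a_j^2}.\tag{24}$$

In the Gaussian ensemble $a_1\to0$ and $\sum_jT_j\to2\pi^2\lambda^2\kappa^2$. At $E=0$ we then have $f(x)\to e^{cx}$. Integration by parts gives

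$$2\sum_jT_jI_j=1-\int_0^1f(z)\,dt,\tag{25}$$

so (8) reduces to (5).

We turn to the bounds. The first concerns the rank.

**(II)** *Assume (3) and $\operatorname{rank}A\le2m$. At every $|E|<2$, the law (8) satisfies*

$$\operatorname{Prob}(\rho^2>x)\ge(1-x)^m\quad(0<x<1),\qquad\text{and so}\qquad\langle\rho^2\rangle\ge\frac1{m+1}.\tag{26}$$

*Equality holds if and only if $T_1=\dots=T_m=1$. It holds at all these energies simultaneously for*

$$V_m=\underbrace{iJ\oplus\dots\oplus iJ}_{m}\oplus\,0.\tag{27}$$

Indeed, $U_-$ and $A$ have the same rank by (20), so at most $m$ of the $T_j$ are nonzero. The sum in (8) is nonnegative, whence $W(u)\ge1/f(u)\ge(1+u)^{-m}$. Both steps are equalities exactly when all $m$ values equal 1. This is the case for (27), by (24).

The bound does not involve the constant $C$, so no fixed strength of the perturbation can overcome it. By (10), the extremal law is exactly that of an eigenvector of a GUE matrix of size $2m+1$. A small effective GUE was used in Ref. [10] as an approximation to the Gaussian ensemble near the unitary limit.

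The second bound concerns the transition parameter.

**(III)** *Assume (3), and let $\varphi$ be continuous, convex and nondecreasing on $[0,1]$. The mean of $\varphi(\rho)$ under (8) is nonincreasing in each $T_j$, and*

$$\langle\varphi(\rho)\rangle_W\ge\langle\varphi(\rho)\rangle_{W_c},\qquad c=2\pi^2\lambda^2/\kappa^2.\tag{28}$$

*At $E=0$ the right side is the value in the Gaussian ensemble with the same $\lambda$, so the bound is sharp there.*

The proof rests on the function

$$\Psi(u)=\int_0^1\frac{t^2}{u-z}\,\frac{f(z)}{f(u)}\,dt.$$

Integrating the $t$-derivative of $tf(z)/(u-z)$ gives

$$\int_0^1\frac{f(z)}{u-z}\Big[1+2t^2L(z)+\frac{2t^2}{u-z}\Big]dt=\frac1u.$$

We use this to eliminate the term with $(u-z)^{-2}$ from $\Psi'$. Since $L(z)-L(u)=(u-z)\sum_jT_j^2/(\alpha_j\beta_j)$, the result is

$$f(u)\big[u\Psi-2u(1+u)\Psi'\big]=1+u-u\int_0^1f(z)\,dt-2u(1+u)\sum_j\frac{T_j^2I_j}{\beta_j}.$$

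By (25) the right side is $f(u)W(u)$. If $\rho_0\in(0,1)$ corresponds to $u_0$, and $\ln_+=\max(\ln,0)$, it follows that

$$2\Big\langle\ln_+\frac\rho{\rho_0}\Big\rangle=\int_{u_0}^\infty\frac{W(u)\,du}{u(1+u)}=2\Psi(u_0)+\int_{u_0}^\infty\frac{\Psi(u)\,du}{1+u}.\tag{29}$$

Passing to the limit gives the same identity for $W_c$, with $f(x)=e^{cx}$.

Now $\varphi$ is a bounded convex function of $\ln\rho$. Hence $\varphi-\varphi(0)$ is a positive superposition of the functions $\ln_+(\rho/\rho_0)$, and by (29) it suffices to compare the functions $\Psi$ pointwise. Since $-1\le z\le0<u$, the ratio $(1+Tz)/(1+Tu)$ is nonnegative and decreases with $T$. This proves the monotonicity in $T_j$. Monotonicity in $c$ follows in the same way.

Next we show that, whatever the real part $B$,

$$T_j\le\frac{c_j}{(1+c_j/4)^2},\qquad c_j=4\min(1,a_j^2/\kappa^2).\tag{30}$$

We may suppose $a\equiv a_j/\kappa<1$. Take vectors $\chi_1,\chi_2$ with $|F\chi_i|=1$, and write $|\chi_i|=\cos\vartheta_i$, $|X\chi_i|=\sin\vartheta_i$ and $\vartheta=\vartheta_1+\vartheta_2\in[0,\pi]$. By (20),

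$$|(F\chi_1)^TU_-F\chi_2|=|\chi_1^TY\chi_2|=|\chi_1^TX\chi_2-(X\chi_1)^T\chi_2|\le\sin\vartheta.$$

For $\chi_2$ in a subspace of codimension $2j-2$ we have $|Y\chi_2|\le2a|\chi_2|$. There the same quantity is also at most $2a\cos\vartheta_1\cos\vartheta_2\le a(1+\cos\vartheta)$. We use the first bound if $\tan(\vartheta/2)\le a$ and the second otherwise. In both cases the result is at most $2a/(1+a^2)$. The minimax principle for singular values gives (30).

Since $\sum_jc_j\le c$, it remains to prove the following. If $T=\gamma/(1+\gamma/4)^2$, then replacing a factor $1+Tx$ of $f$ by $e^{\gamma x}$ does not increase $\Psi$, the other factors being of either form.

The denominator does not decrease, because $1+Tu\le e^{\gamma u}$. In the numerator, the difference $k(z)=1+Tz-e^{\gamma z}$ is concave and vanishes at $z=0$. It is therefore nonpositive to the left of some $z_0\in[-1,0]$ and nonnegative between $z_0$ and 0. The product of the other factors, divided by $u-z$, is nonnegative and nondecreasing in $z$. On replacing this product by its value at $z_0$, we see that it suffices to prove $\int_0^1t^2k(z)\,dt\ge0$.

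The weight $t^2s^2dt$ has mass $2/15$, and under it $s^2$ has mean $4/7$. The function $(1-e^{-\gamma s^2})/s^2$ is convex in $s^2$. With $x=4\gamma/7$, Jensen's inequality gives

$$\int_0^1t^2k(z)\,dt=\int_0^1t^2s^2\Big[\frac{1-e^{-\gamma s^2}}{s^2}-T\Big]dt\ge\frac{2\gamma}{15}\Big[\frac{1-e^{-x}}x-\frac1{(1+\gamma/4)^2}\Big].$$

This is nonnegative because

$$\frac x{1-e^{-x}}=\frac x2+\frac x2\coth\frac x2\le1+\frac x2+\frac{x^2}{12}\le\Big(1+\frac\gamma4\Big)^2.$$

The proof of (III) is complete.

To pass to widths and peak heights we follow Ref. [4]. Fix a finite number of real channels, with an arbitrary Gram matrix $M$ that may include overlaps between the two leads. Orient the channels relative to $V$ by a common Haar-distributed rotation. Given $E$ and $\rho$, the frame $e$ is then uniform relative to the channels, and its projections on them become Gaussian as $N\to\infty$, with convergence of moments. In the limit,

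$$(\Gamma^l,\Gamma^r)=\frac{1+\rho}2\,\boldsymbol\Gamma_1+\frac{1-\rho}2\,\boldsymbol\Gamma_2,\tag{31}$$

where $\boldsymbol\Gamma_1,\boldsymbol\Gamma_2$ are independent copies of the pair of GOE widths, independent of $\rho$. All the conditional distributions of Ref. [4] thus remain valid, and only the final average changes, from (5) to (8).

Consider a continuous convex function of $(\Gamma^l,\Gamma^r)$ with polynomial growth. By (31) its conditional mean is convex and even in $\rho$, and hence nondecreasing on $[0,1]$. Both (II) and (III) apply to it. The peak height (1) is concave in the widths. For every $M$, the limiting mean peak heights therefore obey

$$\langle g\rangle_V\le\langle g\rangle_{V_m}\quad(\operatorname{rank}A\le2m),\qquad\quad\langle g\rangle_V\le\langle g\rangle_{\text{Gaussian},\,\lambda}\quad(E=0),\tag{32}$$

and both bounds are sharp. For a one-channel lead, $\hat\Gamma=\Gamma/\langle\Gamma\rangle$ has variance $1+\langle\rho^2\rangle$. At rank $2m$ this is at least $1+1/(m+1)$.

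The transition parameter alone does not determine these distributions. By (31), the conditional moment of $\hat\Gamma$ of order $2k$ is a polynomial of degree exactly $k$ in $\rho^2$. The one-channel width distribution thus determines $W$. In turn, a value $0<T<1$ of multiplicity $\nu$ gives $W$ a pole of order $\nu+1$ at $-1/T$. The value $T=1$ gives a pole of order $\nu$, since by (25) the bracket in (8) is positive at $u=-1$. Every nonzero $T_j$ can therefore be recovered from the width distribution.

To illustrate the size of these effects, take the single block $V=iaJ\oplus0$, for which $\lambda=\sqrt2\,a/\pi$. Equation (24) is invariant under $a\to1/a$. The crossover advances until $a=1$, where $\rho^2$ is uniform on $[0,1]$. It then retraces its path to the GOE, although $\lambda$ grows without bound. Adding a large multiple of the identity to the block also sends $T$ to zero, at fixed $\lambda$. No lower bound on $\langle g\rangle$ in terms of $\lambda$ alone can therefore exceed the GOE value.

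For symmetric, uncorrelated one-channel leads, the conditional mean of $g$ is [9]

$$\frac14+\Big(\frac r{1-r^2}\Big)^2\Big(\frac{2r^2\ln r}{1-r^4}+\frac12\Big)=\frac14+\frac{1-\rho^2}4\sum_{k\ge1}\frac{\rho^{2k-2}}{4k^2-1}.$$

We average this over uniform $\rho^2$ and use (32). For these leads, every perturbation obeying (3) with $\operatorname{rank}A=2$ has, as $N\to\infty$,

$$\langle g\rangle\le\frac14+\frac14\sum_{k\ge1}\frac1{k(k+1)(4k^2-1)}=\frac23\ln2-\frac16\approx0.2954.\tag{33}$$

It can thus produce at most the fraction $8\ln2-5\approx0.545$ of the rise from the orthogonal value $1/4$ to the unitary value $1/3$. The perturbation $V_1$ attains this fraction.

In conclusion, for the GOE with any perturbation satisfying (3), the large-$N$ phase rigidity follows the law (8). This law fixes the width and peak distributions for randomly oriented real channels. The distributions of Ref. [4] arise when all the $T_j$ are small, and at the band center they have the largest mean peak height possible at a given $\lambda$. At a given rank the extreme case is (27), whose eigenvectors have the phase rigidity of a GUE matrix of size $2m+1$. The proofs use the Gaussian distribution of $S$ and do not address individual billiards.
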